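# Sharp moment conditions for the filtering equations with stationary signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filtering equations are usually derived under a finite energy hypothesis on the sensor function $h$. For stationary signals $X$ we determine how far this hypothesis can be relaxed, as a condition on the law $\mu$ of $|h(X_t)|$, assumed to have finite mean. The equations hold for all such models with independent noise if and only if $\int z^2/\log(e+z)\,\mu(dz)<\infty$. When the integral diverges, some Borel sensor with law $\mu$ reveals Brownian motion on the three-dimensional torus exactly, and the Kushner–Stratonovich equation is well defined but false. If correlated noise and vector observations are allowed, the criterion becomes $\int z^2\,\mu(dz)<\infty$. For independent noise and bounded $p$-th moments, $1\le p<2$, we also find the sharp logarithmic rate at which the energy may diverge.

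## 1 Introduction

In nonlinear filtering a signal $X$ is seen only through an observation $Y_t=\int_0^t h(X_s)\,ds+W_t$, where $W$ is a Brownian motion. The conditional law of the signal is expected to solve the Kushner–Stratonovich equation and, after a change of normalisation, the Zakai equation. Derivations of these equations need some control of the *energy* $\int_0^t|h(X_s)|^2ds$. We first recall what form this control has taken.

The change-of-measure method of Kallianpur and Striebel [10] rests on a Girsanov exponential, which requires finite energy along almost every path. The innovations method of Fujisaki, Kallianpur and Kunita [5] covers correlated signal and noise when the average energy is finite. Cass, Clark and Crisan [3] treated the correlated case by change of measure, for signals given by a martingale problem. They assume that the energy has finite mean under both the original and the transformed measure, and they note that the two assumptions coincide for independent noise.

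Kouritzin and Long [11] dispensed with finite average energy in a setting that admits stable signals with linear sensors. More recently, Germ and Gyöngy [6] and Xiong, Xu and Yang [14] have enlarged the class of models to which the change of measure applies. In these works the energy remains finite along paths. By a theorem of Kailath and Zakai [9], the law of $Y$ is then absolutely continuous with respect to Wiener measure.

Absolute continuity can, however, survive infinite energy. Davis and Monroe [4] considered $W_t+\delta\sqrt{(t-U)^+}$, with $U$ uniform and independent of $W$. They proved absolute continuity for $\delta<2$ and singularity for $\delta>\sqrt8$, and Yaskov [15] settled the remaining range. Such questions belong to Kahane's theory of multiplicative chaos [8], which Shamov [13] has recast in terms of random shifts of a Gaussian measure. The sharp results just mentioned concern a signal of prescribed shape.

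In this paper we prescribe only the size of the signal, and ask for the weakest condition of this kind that can replace the energy hypotheses of [3]. Suppose that $|h(X_t)|$ has the same law $\mu$ at all times, and that $\mu$ has finite mean. For independent noise, the equations hold in every such model precisely when
$$\int\frac{z^2}{\log(e+z)}\,\mu(dz)<\infty .$$
This includes models in which every path has infinite energy. For *each* $\mu$ that violates the condition, we construct a counterexample whose signal is Brownian motion on the three-dimensional torus. With correlated noise and two observation channels, we construct one for each $\mu$ of infinite second moment. Among conditions on $\mu$, therefore, finite average energy is optimal in the generality of [3], and independence gains exactly one logarithm (Theorem 15).

The positive statement comes from a finer one (Theorem 14). Suppose that the noise is independent and that $h(X_t)$ has bounded $p$-th moments, $1\le p<2$. Then the energy carried by values below $\lambda$ may grow like $\kappa\log\lambda$ for any $\kappa<2p$, while the equations can fail at $\kappa=2p$.

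The logarithm has a simple explanation. A burst of height $2^k$ at an unknown time stands out from white noise once its energy is a large multiple of $k$. The displayed integral measures how many visible bursts $\mu$ can supply. With correlated noise, one channel can announce the times of the bursts in the other, and the factor $k$ disappears.

## 2 The Filtering Framework

We work on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions. The signal $X$ is càdlàg and adapted, with values in a Polish space $\mathbb S$, and $W$ is an $m$-dimensional $\mathcal F_t$-Brownian motion. Operators $A$ and $B=(B^1,\dots,B^m)$ map a set $\mathcal D(A)\subset C_b(\mathbb S)$ containing $\mathbf 1$ to bounded Borel functions, with $A\mathbf 1=0$ and $B\mathbf 1=0$. As in [3], we assume that for $\varphi\in\mathcal D(A)$ the process
$$M^\varphi_t=\varphi(X_t)-\varphi(X_0)-\int_0^tA\varphi(X_s)\,ds$$
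is a martingale with $\langle M^\varphi,W^j\rangle_t=\int_0^tB^j\varphi(X_s)\,ds$. The noise is called *independent* if $X$ and $W$ are independent, in which case we take $B=0$.

Let $h:\mathbb S\to\mathbb R^m$ be Borel and put $H_t=h(X_t)$. Our only standing integrability assumption is
$$\mathbb E\int_0^t|H_s|\,ds<\infty,\qquad t\ge0. \tag{1}$$
The observation is $Y_t=\int_0^tH_s\,ds+W_t$, and $(\mathcal Y_t)$ is the usual augmentation of its filtration. We write $\pi_t$ for the optional version of the conditional law of $X_t$ given $\mathcal Y_t$, and $\hat W_t=Y_t-\int_0^t\pi_s(h)\,ds$ for the innovation. The law of $Y$ on $[0,t]$ is $\mathbb P^Y_t$, and Wiener measure on the same path space is $\mathbb W_t$.

**Definition 1.** The *filtering equations hold on* $[0,T)$ if there is a strictly positive, continuous, $\mathcal Y_t$-adapted process $\zeta$ with $\zeta_0=1$ such that $\pi$ and $\rho=\zeta\pi$ satisfy, for all $\varphi\in\mathcal D(A)$ and $t<T$,
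$$\pi_t(\varphi)=\pi_0(\varphi)+\int_0^t\pi_s(A\varphi)\,ds+\int_0^t\big(\pi_s(\varphi h+B\varphi)-\pi_s(\varphi)\pi_s(h)\big)^\top d\hat W_s, \tag{2}$$
$$\rho_t(\varphi)=\rho_0(\varphi)+\int_0^t\rho_s(A\varphi)\,ds+\int_0^t\rho_s(\varphi h+B\varphi)^\top dY_s. \tag{3}$$
The stochastic integrands are required to be almost surely square integrable on $[0,t]$.

### 2.1 Preliminary Results

We use three classical facts. For the first two see [12, Chapter 7], and for the third see [7, Theorem III.5.24].

* **(a)** Under (1), $\hat W$ is a $\mathcal Y_t$-Brownian motion.
* **(b)** $\mathbb P^Y_t\ll\mathbb W_t$ if and only if $\int_0^t|\pi_s(h)|^2ds<\infty$ a.s. The density evaluated at $Y$ is then
$$\zeta_t=\exp\Big(\int_0^t\pi_s(h)^\top dY_s-\frac12\int_0^t|\pi_s(h)|^2ds\Big). \tag{4}$$
* **(c)** If $\mathbb P^Y_t\ll\mathbb W_t$ for all $t<T$, then on $[0,T)$ every $\mathcal Y_t$-martingale is a constant plus a stochastic integral with respect to $\hat W$.

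The next proposition is the innovations argument of [5]. We include it to confirm that (1) provides enough integrability.

**Proposition 2.** *The filtering equations hold on $[0,T)$ if and only if $\mathbb P^Y_t\ll\mathbb W_t$ for every $t<T$. In that case $\zeta$ is given by (4).*

**Proof.** Equation (3) with $\varphi=\mathbf 1$ requires $\int_0^t|\pi_s(h)|^2ds<\infty$ and forces (4). Necessity thus follows from (b).

Conversely, (c) gives $d\pi_t(\varphi)=\pi_t(A\varphi)\,dt+\Gamma_t^\top d\hat W_t$ for some integrand $\Gamma$. Integration by parts shows that
$$\varphi(X_t)Y^j_t-\int_0^t\big(Y^j_sA\varphi+\varphi h^j+B^j\varphi\big)(X_s)\,ds=\int_0^t\varphi(X_{s-})\,dW^j_s+\int_0^tY^j_s\,dM^\varphi_s .$$
The right side is a martingale when stopped as $|Y|$ first reaches $n$, which is a $\mathcal Y_t$-stopping time. By (1) we may take expectations at smaller bounded $\mathcal Y_t$-stopping times. It follows that
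$$\pi_t(\varphi)Y^j_t-\int_0^t\big(Y^j_s\pi_s(A\varphi)+\pi_s(\varphi h^j+B^j\varphi)\big)ds$$
is a $\mathcal Y_t$-local martingale. By the product rule, the drift of $\pi(\varphi)Y^j$ also equals $Y^j\pi(A\varphi)+\pi(\varphi)\pi(h^j)+\Gamma^j$. Comparing the two drifts identifies $\Gamma$ and proves (2). Since $d\zeta=\zeta\pi(h)^\top dY$, the product rule then gives (3). ∎

Fix a finite horizon $T$. For $f\in L^1([0,T];\mathbb R^m)$ and integers $n\ge0$, set
$$f^n=f\,1_{\{|f|\le e^n\}},\qquad \kappa(f)=\limsup_{n\to\infty}\frac{\|f^n\|_2^2}{n}=\limsup_{\lambda\to\infty}\frac1{\log\lambda}\int_0^T|f_s|^21_{\{|f_s|\le\lambda\}}\,ds .$$

**Condition 3.** The noise is independent, and for every $\varepsilon>0$ there are $p\ge1$ and $G\in\sigma(X)$ such that
$$\mathbb P(G)>1-\varepsilon,\qquad \kappa(H)<2p\ \text{ on }G,\qquad \sup_{t\le T}\mathbb E\big[|H_t|^p;G\big]<\infty .$$

For $u\in L^2([0,T];\mathbb R^m)$, let $\mathcal E(u)=\mathcal E(u,y)$ be a jointly measurable version of the Wiener functional $\exp(\int_0^Tu^\top dy-\frac12\|u\|_2^2)$. Integration in $y$ against $\mathbb W_T$ is denoted by $\tilde{\mathbb E}$. For bounded $\sigma(X)$-measurable $\psi$, define
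$$\Lambda_n(\psi)(y)=\mathbb E\big[\psi\,\mathcal E(H^n,y)\big].$$

**Lemma 4 (The truncated likelihood lemma).** *Under Condition 3, $\Lambda_n(\psi)$ converges in $L^1(\mathbb W_T)$.*

The proof is a second moment computation below a barrier, in the manner of Berestycki [1]. There the overlap of two points is controlled by their distance. No such geometry is available here, and estimate (6) takes its place.

**Proof.** We have $\tilde{\mathbb E}|\Lambda_n(\psi)|\le\mathbb E|\psi|$ for all $n$. We may therefore assume that $|\psi|\le1_G$, with $G$ and $p$ as in Condition 3. After shrinking $G$ slightly, we may also assume that there are constants $L$ and $0<a<2p$ for which $f=H$ satisfies, on $G$,
$$\|f^j\|_2^2\le L+aj,\qquad j\ge0. \tag{5}$$
Fix $b$ with $a/2<b<p$. Below, $f$ and $g$ are deterministic functions satisfying (5).

*Step 1: the barrier.* Given $R>0$, take a continuous $\chi$ with $1_{(-\infty,R]}\le\chi\le1_{(-\infty,R+1]}$, and put
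$$F_n(f)=\mathcal E(f^n)\,\chi\Big(\max_{j\le n}\big(\log\mathcal E(f^j)-bj\big)\Big),\qquad \eta_j(f)=\int_0^T(f^j)^\top dy+\tfrac12\|f^j\|_2^2-bj .$$
Choose $\theta>0$ with $(1+\theta)a/2<b$. Since $\langle f^j,f^n\rangle=\|f^j\|_2^2$ for $j\le n$, the Cameron–Martin formula and the exponential Markov inequality give
$$\tilde{\mathbb E}\big[\mathcal E(f^n)-F_n(f)\big]\le\sum_{j\ge0}\mathbb W_T\big(\eta_j(f)>R\big)\le\sum_{j\ge0}e^{\theta(1+\theta)(L+aj)/2-\theta bj-\theta R}\le Ce^{-\theta R}.$$
The constant does not depend on $n$, $f$ or $R$. It thus suffices to prove, for fixed $R$, that $\Lambda^R_n=\mathbb E[\psi F_n(H)]$ converges in $L^2(\mathbb W_T)$.

*Step 2: the overlap.* Define
$$\ell(f,g)=\inf\Big\{j\ge0:\int_0^T|f-f^j|\,|g|\,ds\le1\Big\},$$
and let $j=\min(\ell(f,g),n)$. The functions $f^j$ and $f^n-f^j$ have disjoint supports, so $F_n(f)\le e^{R+1+bj}\mathcal E(f^n-f^j)$. Hence, for all $n$ and $n'$,
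$$c_{n,n'}(f,g):=\tilde{\mathbb E}\big[F_n(f)F_{n'}(g)\big]\le e^{R+1+bj}\,e^{\langle f^n-f^j,\,g^{n'}\rangle}\le e^{R+2+b\ell(f,g)} .$$

For every $j\ge0$, (5) gives
$$\|f-f^j\|_1\le\sum_{i\ge j}e^{-i}\|f^{i+1}\|_2^2\le C(j+1)e^{-j}.$$
The inequalities of Markov and Minkowski then yield
$$\mathbb P\big(\ell(f,H)>j;\,G\big)\le\|f-f^j\|_1^p\,\sup_{t\le T}\mathbb E\big[|H_t|^p;G\big]\le C(j+1)^pe^{-pj}. \tag{6}$$
Let $(H',G',\psi')$ be an independent copy of $(H,G,\psi)$. Because $b<p$, the variable $e^{b\ell(H,H')}$ is integrable on $G\cap G'$.

*Step 3: convergence.* Suppose $\ell(f,g)<\infty$, so that $\int_0^T|f||g|\,ds<\infty$. By the Cameron–Martin formula,
$$c_{n,n'}(f,g)=e^{\langle f^n,g^{n'}\rangle}\,\tilde{\mathbb E}\Big[\chi\Big(\max_{j\le n}\big(\eta_j(f)+\langle f^j,g^{n'}\rangle\big)\Big)\,\chi\Big(\max_{j\le n'}\big(\eta_j(g)+\langle f^n,g^j\rangle\big)\Big)\Big].$$
As $n,n'\to\infty$, the scalar products converge uniformly in $j$, so $c_{n,n'}(f,g)$ has a limit. By Step 2 and dominated convergence,
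$$\tilde{\mathbb E}\big[\Lambda^R_n\Lambda^R_{n'}\big]=\mathbb E\big[\psi\psi'c_{n,n'}(H,H')\big]$$
has a finite limit as $n,n'\to\infty$. Therefore $(\Lambda^R_n)$ is Cauchy in $L^2(\mathbb W_T)$. ∎

**Lemma 5.** *If the noise is independent, $X$ is stationary and $\kappa(H)<4$ a.s., then Condition 3 holds.*

**Proof.** Choose $p\in[1,2)$ with $\mathbb P(\kappa(H)<2p)>1-\varepsilon$. Almost surely,
$$\int_0^T|H_s|^pds\le T+\sum_{j\ge0}e^{(p-2)j}\|H^{j+1}\|_2^2<\infty,$$
and by stationarity the integral over $[0,2T]$ is finite too. So for large $L$ the event $G=\{\kappa(H)<2p,\ \int_0^{2T}|H_s|^pds\le L\}$ has probability above $1-\varepsilon$.

The number $\gamma=\mathbb E[|H_t|^p;\int_t^{t+T}|H_s|^pds\le L]$ does not depend on $t$, and it bounds $\mathbb E[|H_t|^p;G]$ for $t\le T$. It is finite because
$$T\gamma\le\mathbb E\int_0^T|H_t|^p\,1_{\{\int_t^T|H_s|^pds\le L\}}\,dt\le L .\qquad ∎$$

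## 3 The Counterexamples

In Sections 3.1–3.3, $X=(X^1,X^2,X^3)$ is Brownian motion on $\mathbb T^3=(\mathbb R/\mathbb Z)^3$ with uniform initial law, and $A=\frac12\Delta$ on $C^2(\mathbb T^3)$. We fix a probability measure $\mu$ on $[0,\infty)$ with finite mean and put $v_k=\mu([2^k,2^{k+1}))$. Lebesgue measure is written $|\cdot|$. The letter $J$ denotes a nondegenerate compact time interval with rational endpoints.

### 3.1 A sensor with prescribed distribution

A *slab* is a set $\{x\in\mathbb T^3:x_c\in(q,q+\frac12)\bmod 1\}$, with $c\in\{1,2,3\}$ and $q$ rational. Let $O_1,O_2,\dots$ list every slab infinitely often. The sensor will use its $i$-th range of values to report visits to $O_i$.

Suppose we are given weights $r_k\ge0$ with $\sum_k r_k=\infty$. Choose inductively integers $10\le k_1<k_1'<k_2<k_2'<\cdots$ such that, with $K_i=\{k_i+3,\dots,k_i'\}$,
$$\sum_{k\ge k_1}v_k\le\tfrac12,\qquad R_i:=\sum_{k\in K_i}r_k\ge4^i,\qquad \int_{\{z\ge2^{k_{i+1}}\}}z\,\mu(dz)\le2^{-i-k_i'}. \tag{7}$$

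**Lemma 6.** *Let $P_k\subset\mathbb T^3$, for $k\in\bigcup_iK_i$, be Borel sets with $|P_k|\le v_k$. There is a Borel function $h:\mathbb T^3\to[0,\infty)$ with distribution $\mu$ such that, for every $i$:*

1. *$h\ge2^k$ almost everywhere on $P_k\cap O_i$, for each $k\in K_i$;*
2. *outside $O_i$, $h$ takes no value in $[2^{k_i},2^{k_{i+1}})$.*

**Proof.** Write $O(k)=O_i$ for $k_i\le k<k_{i+1}$. Let $S_k=P_k\cap O(k)$ when $P_k$ is defined, and $S_k=\emptyset$ otherwise. The sets $S_k'=S_k\setminus\bigcup_{l>k}S_l$ are disjoint. Since $\sum|S_k|<\infty$, almost every point of $S_k$ lies in some $S_l'$ with $l\ge k$.

For $k=k_1,k_1+1,\dots$ in turn, choose a Borel set $E_k$ of measure $v_k$ with
$$S_k'\subset E_k\subset O(k)\setminus\Big(\bigcup_{l<k}E_l\cup\bigcup_{l>k}S_l'\Big).$$
This is possible because the set on the right contains $S'_k$ and has measure at least $\frac12-\sum_{l\ge k_1,\,l\ne k}v_l\ge v_k$.

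Lebesgue measure has no atoms. We can therefore define $h:E_k\to[2^k,2^{k+1})$ so that its image measure is the restriction of $\mu$ to that interval. Define $h$ in the same way on the rest of the torus, with values in $[0,2^{k_1})$. Both properties follow. ∎

Almost surely $X$ spends no time in a given null set, so property 1 holds along the path at almost every time. By (7), Markov's inequality and the Borel–Cantelli lemma, almost surely, for every $J$ and all large $i$,
$$\int_Jh(X_s)\,1_{\{h(X_s)\ge2^{k_{i+1}}\}}\,ds\le2^{-k_i'}. \tag{8}$$

**Lemma 7.** *Let $\tau$ be a $\mathcal Y_t$-stopping time. Suppose that for each $J$ there are events $D_i(J)\in\mathcal Y_{\max J}$ with the following property. Almost surely on $\{\tau\le\min J\}$, for all large $i$, the event $D_i(J)$ occurs if $X(J)\subset O_i$ and does not occur if $X(J)\cap O_i=\emptyset$. Then, for each $t$, $\pi_t=\delta_{X_t}$ a.s. on $\{\tau<t\}$.*

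*If moreover $\mathbb P(\tau<T)>0$, and $B\varphi=0$ for $\varphi(x)=\cos2\pi x_2$, then (2) fails on $[0,T)$.*

**Proof.** Fix $t>0$ and a slab $O$, and take intervals $J_l\subset[0,t]$ whose endpoints tend to $t$. Almost surely $X_t\notin\partial O$. By continuity of $X$, on $\{\tau<t\}$ we then have
$$1_O(X_t)=\lim_{l\to\infty}\ \limsup_{i\to\infty,\ O_i=O}1_{D_i(J_l)} .$$
The right side is $\mathcal Y_t$-measurable, and the slabs generate the Borel $\sigma$-field. This proves the first claim.

For the given $\varphi$, the stochastic integrand in (2) consequently vanishes at almost every time after $\tau$. Equation (2) would make $\varphi(X)$ absolutely continuous on $(\tau,T)$. This is impossible, since its quadratic variation is strictly increasing. ∎

### 3.2 The signal is independent of the noise

Assume that $\int z^2/\log(e+z)\,\mu(dz)=\infty$, or equivalently that $\sum_{k\ge1}4^kv_k/k=\infty$. With $\omega=4\pi/3$, set
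$$\delta_k=64k\,4^{-k},\qquad \epsilon_k=\sqrt{\delta_k},\qquad N_k=\Big\lfloor\frac{v_k}{\omega(2\epsilon_k)^3}\Big\rfloor,\qquad r_k=N_k\epsilon_k .$$
Since $r_k\ge v_k/(8\omega\delta_k)-\epsilon_k$, we have $\sum r_k=\infty$, and we choose the blocks $K_i$ as in (7). A *$k$-window* is a time interval $[j\delta_k,(j+1)\delta_k]$ with $j$ a nonnegative integer.

**Lemma 8.** *There are deterministic sets $P_k$, each a union of $N_k$ closed balls of radius $2\epsilon_k$, with the following property. Almost surely, for every $J$ and all large $i$, there are $k\in K_i$ and a $k$-window $I\subset J$ with $X(I)\subset P_k$.*

**Proof.** Take all the centres uniformly at random, independently of each other and of $X$. By Fubini's theorem it suffices to prove the assertion for these random sets and one fixed $J$. Constants may depend on $J$. The estimate is the usual second moment bound for a Wiener sausage.

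Call a $k$-window $[u,u+\delta_k]$ *calm* if the lift of $X$ to $\mathbb R^3$ stays within $\epsilon_k$ of its position at time $u$ throughout the window. For each $k$ the windows are calm independently, with a positive probability that by scaling does not depend on $k$. Let $\Phi_k(z)$ count the calm $k$-windows $[u,u+\delta_k]\subset J$ with $\operatorname{dist}(z,X_u)\le\epsilon_k$. If a centre of $P_k$ falls in $\Sigma_k=\{\Phi_k>0\}$, we obtain a window of the required kind.

By Chebyshev's inequality and Borel–Cantelli, almost surely $J$ contains at least $c/\delta_k$ calm $k$-windows for all large $k$. For these $k$, $\int\Phi_k\,dz\ge c\epsilon_k$.

The heat kernel on $\mathbb T^3$ is at most $C(1+t^{-3/2})$. Hence
$$\mathbb P\big(\operatorname{dist}(X_u,X_{u+j\delta_k})\le2\epsilon_k\big)\le C\big(\epsilon_k^3+j^{-3/2}\big),\qquad j\ge1.$$
Summing over pairs of windows gives
$$\mathbb E\int\Phi_k^2\,dz\le C\epsilon_k^3\,\delta_k^{-1}\Big(1+\sum_{1\le j\le|J|/\delta_k}\big(\epsilon_k^3+j^{-3/2}\big)\Big)\le C\epsilon_k .$$
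Thus the variables $Q_k=\epsilon_k^{-1}\int\Phi_k^2\,dz$ have bounded means. By Borel–Cantelli, almost surely $\sum_{k\in K_i}r_kQ_k\le2^iR_i$ for all large $i$.

The Cauchy–Schwarz inequality gives $|\Sigma_k|\ge c^2\epsilon_k/Q_k$ for large $k$. A second application gives, for large $i$,
$$\sum_{k\in K_i}N_k|\Sigma_k|\ge c^2\sum_{k\in K_i}\frac{r_k}{Q_k}\ge\frac{c^2R_i^2}{\sum_{k\in K_i}r_kQ_k}\ge c^22^i .$$
Given $X$, the probability that the centres of $P_k$ miss $\Sigma_k$ for all $k\in K_i$ is therefore eventually at most $\exp(-c^22^i)$. The Borel–Cantelli lemma, applied conditionally on $X$, completes the proof. ∎

**Proposition 9.** *If $\int z^2/\log(e+z)\,\mu(dz)=\infty$, there is a scalar sensor $h$ on $\mathbb T^3$ with distribution $\mu$ for which the model with independent noise satisfies, for every $t>0$,*
$$\pi_t=\delta_{X_t}\ \text{ a.s.},\qquad \mathbb P^Y_t\perp\mathbb W_t .$$
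*Every term of (2) is well defined, but (2) fails on every interval $[0,T)$.*

**Proof.** The sets of Lemma 8 satisfy $|P_k|\le v_k$, so Lemma 6 provides $h$. Write $\Delta_IY$ for the increment of $Y$ over $I$, and let
$$D_i(J)=\big\{\Delta_IY\ge\tfrac12\,2^k\delta_k\ \text{ for some }k\in K_i\text{ and some }k\text{-window }I\subset J\big\}.$$
The probability that $|\Delta_IW|>\frac142^k\delta_k$ for some $k$-window $I\subset J$ is at most
$$2|J|\delta_k^{-1}\exp(-4^k\delta_k/32)=2|J|\delta_k^{-1}e^{-2k}.$$
This is summable, so almost surely it happens for only finitely many $k$.

Let $i$ be large. If $X(J)\subset O_i$, the window supplied by Lemma 8 has $\Delta_IY\ge\frac342^k\delta_k$, and $D_i(J)$ occurs. If $X(J)\cap O_i=\emptyset$, then property 2 of Lemma 6 and (8) give, for every $k\in K_i$ and every $k$-window $I\subset J$,
$$\Delta_IY\le2^{k_i}\delta_k+2^{-k_i'}+\tfrac142^k\delta_k\le\big(\tfrac18+\tfrac1{64}+\tfrac14\big)2^k\delta_k .$$
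So $D_i(J)$ does not occur. Lemma 7 now applies with $\tau=0$. The stochastic integrand in (2) is zero almost everywhere, so its integral is well defined.

Finally, $X$ stays in some slab during some subinterval of $J$, so infinitely many $D_i(J)$ occur almost surely. For a Brownian path only finitely many occur. This proves singularity. ∎

### 3.3 The signal is correlated with the noise

Let $s(x)=1$ on $(0,\frac12)$ and $s(x)=-1$ elsewhere on $\mathbb T$. Take $m=2$, let $W^1=\int_0^\cdot s(X^1_u)\,dX^1_u$, and let $W^2$ be a Brownian motion independent of $X$. Then $W$ is a planar Brownian motion, $B^1\varphi=s(x_1)\partial_1\varphi$ and $B^2=0$. The sensor will have the form $(0,h)$, so that $Y^1=W^1$. Put $\tau=\inf\{t:Y^1_t=\frac12\}$.

**Proposition 10.** *If $\int z^2\mu(dz)=\infty$, there is $h$ with distribution $\mu$ such that, in this model, $\pi_t=\delta_{X_t}$ a.s. on $\{\tau<t\}$. Equation (2) fails on every interval $[0,T)$.*

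**Proof.** Write $\|x\|$ for the distance from $x\in\mathbb T$ to $0$. By Tanaka's formula, $\|X^1\|$ solves the Skorokhod reflection problem on $[0,\frac12]$ driven by $W^1$. Let $U$ be the solution with the same driver started at $0$. It is $\mathcal Y_t$-adapted.

Until $U$ first reaches $\frac12$ we have $U\ge W^1$. So $U$ reaches $\frac12$ by time $\tau$, and by then it has met $\|X^1\|$. Uniqueness for the reflection problem gives $U_t=\|X^1_t\|$ for all $t\ge\tau$.

Use the weights $r_k=4^kv_k$ in (7). Let $G_i$ be an even step function on $\mathbb T$ which equals $2^k$ on a set of measure $v_k$ for each $k\in K_i$, and vanishes elsewhere. Put $n_i=4^{k_i'}$ and $g_i(x)=G_i(n_ix)$, so that $\int g_i^2\,dx=R_i$. Apply Lemma 6 with $P_k=\{x:g_i(x_1)=2^k\}$ for $k\in K_i$.

The function $g_i^2$ is bounded by $n_i$ and has period $1/n_i$. Its Fourier expansion shows that the covariance of $g_i^2(X^1)$ at lag $t$ is at most $n_i^2e^{-2\pi^2n_i^2t}$. Hence $\int_Jg_i^2(X^1_s)\,ds$ has mean $R_i|J|$ and variance at most $|J|$. Also, $\int_Jg_i(X^1_s)\,dW^2_s$ is centred with variance $R_i|J|$. Since $R_i\ge4^i$, almost surely
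$$\frac1{R_i}\int_Jg_i^2(X^1_s)\,ds\to|J|,\qquad \frac1{R_i}\int_Jg_i(X^1_s)\,dW^2_s\to0 .$$

Define the $\mathcal Y_{\max J}$-measurable variable $\Theta_i=R_i^{-1}\int_Jg_i(U_s)\,dY^2_s$, and let $D_i(J)=\{\Theta_i\ge|J|/2\}$. On $\{\tau\le\min J\}$ we may replace $g_i(U)$ by $g_i(X^1)$, because $g_i$ is even.

If $X(J)\subset O_i$, then $h(X_s)\ge g_i(X^1_s)$ for almost all $s\in J$, so $\Theta_i\ge|J|-o(1)$. Outside $O_i$ we have
$$g_ih\le\tfrac18g_i^2+2^{k_i'}h\,1_{\{h\ge2^{k_{i+1}}\}} .$$
So if $X(J)\cap O_i=\emptyset$, then (8) gives $\Theta_i\le|J|/8+o(1)$. Lemma 7 applies, and $\mathbb P(\tau<T)>0$ for every $T>0$. ∎

### 3.4 The energy diverges at the critical rate

In this subsection $T=1$, $m=1$ and the noise is independent.

**Proposition 11.** *For each $p\in[1,2)$ there is a model with $\sup_t\mathbb E|H_t|^p\le1$ and $\kappa(H)=2p$ in which (2) fails on $[0,1)$. For each $c>1$ there is a stationary model with $\kappa(H)=4c^2$ in which the filtering equations fail on $[0,1)$.*

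**Proof.** For the first model put
$$L_n=2^{n!},\qquad\lambda_n=L_n^{1/p},\qquad d_n=(2+1/n)\,\lambda_n^{-2}\log L_n .$$
Since $p<2$, there is $n_0\ge3$ such that $L_nd_n\le2^{-n}$ for $n\ge n_0$. For each such $n$, place $L_n$ disjoint slots of length $d_n$, numbered from $0$, in $[\frac12+2^{-n},\frac12+2^{1-n})$.

Let $X_t=(t,\xi,V)$, where $\xi$ is a fair sign and $V$ is independent of $\xi$ and uniform on $[0,1)$. Let $H_t=\xi\lambda_n$ in slot number $\lfloor L_nV\rfloor$ of the $n$-th group, and $H_t=0$ at all other times. Then $\mathbb E|H_t|^p\le1$ and
$$\kappa(H)=\lim_{n\to\infty}\frac{\sum_{n_0\le j\le n}\lambda_j^2d_j}{\log\lambda_n}=2p .$$

Divide the increments of $Y$ over the slots of group $n$ by $\sqrt{d_n}$. The results are $L_n$ independent standard normal variables, one of which has been shifted by $\xi\sqrt{(2+1/n)\log L_n}$. With probability tending to one, the unshifted variables all have modulus below $\sqrt{2\log L_n}$. The modulus of the shift exceeds this level by an amount tending to infinity.

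Hence the sign of the increment of largest modulus converges to $\xi$ in probability. It follows that $\mathbb E[\xi\mid\mathcal Y_t]=\xi$ for $t>\frac12$, whereas $\mathbb E[\xi\mid\mathcal Y_t]=0$ for $t<\frac12$. Equation (2) does not allow this jump.

For the second model let $X_t=X_0+t$ on $\mathbb T$, with $X_0$ uniform. Now put $d_n=e^{-n!}$ and
$$h=c\sum_{n\ge1}\sqrt{2d_n^{-1}\log(1/d_n)}\;1_{[d_n,2d_n)} .$$
Then $h$ is integrable and $\kappa(H)=4c^2$. Suppose $X$ passes through $0$ during $(0,\frac12)$, an event of probability $\frac12$. As it then crosses $[d_n,2d_n)$, the observation almost surely increases by $(c+o(1))\sqrt{2d_n\log(1/d_n)}$. This violates Lévy's modulus of continuity, so $\mathbb P^Y_{1/2}\not\ll\mathbb W_{1/2}$. Proposition 2 completes the proof. ∎

## 4 The Change of Measure with Infinite Energy

If the energy is infinite with positive probability, Girsanov's theorem shows that no equivalent measure makes $Y$ an $\mathcal F_t$-Brownian motion. Under Condition 3 a reference measure still exists for the observation alone, and the Kallianpur–Striebel formula holds in a limiting form. Write $\Lambda(\psi)$ for the limit in Lemma 4.

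**Proposition 12.** *Under Condition 3, $\mathbb P^Y_T$ is equivalent to $\mathbb W_T$, with density $\Lambda(1)$. For bounded $\sigma(X)$-measurable $\psi$,*
$$\mathbb E[\psi\mid Y_s,\ s\le T]=\frac{\Lambda(\psi)(Y)}{\Lambda(1)(Y)}\qquad\text{a.s.}$$

**Proof.** The processes $Y^{(n)}=\int_0^\cdot H^n_s\,ds+W$ converge to $Y$ uniformly on $[0,T]$, almost surely. For a bounded continuous functional $F$, independence and the Cameron–Martin formula give
$$\tilde{\mathbb E}[\Lambda(\psi)F]=\lim_n\tilde{\mathbb E}[\Lambda_n(\psi)F]=\lim_n\mathbb E[\psi F(Y^{(n)})]=\mathbb E[\psi F(Y)].$$
This identifies both the density and the conditional expectation.

For a Cameron–Martin path $w$, the pairs $(X,W+w)$ and $(X,W)$ have equivalent laws, and hence so do $Y+w$ and $Y$. The set $\{\Lambda(1)>0\}$ is therefore invariant, up to $\mathbb W_T$-null sets, under every Cameron–Martin translation. Such a set has measure $0$ or $1$ [2, Section 2.5]. Since $\tilde{\mathbb E}\Lambda(1)=1$, it has measure $1$. ∎

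**Corollary 13.** *Under Condition 3 the filtering equations hold on $[0,T)$. For $t<T$ and bounded Borel $\varphi$,*
$$\rho_t(\varphi)=\lim_{n\to\infty}\mathbb E\big[\varphi(X_t)\,\mathcal E(H^n1_{[0,t]},y)\big]\Big|_{y=Y}\qquad\text{in probability}. \tag{9}$$

**Proof.** The first claim follows from Propositions 2 and 12. Equivalence with $\mathbb W_T$ implies that, for $t<T$, the $\sigma$-field $\mathcal Y_t$ is generated by $(Y_s)_{s\le t}$ and the null sets. Condition 3 also holds with horizon $t$. Proposition 12 at that horizon, together with (4), gives (9). ∎

## 5 The Filtering Equations

**Theorem 14.** *Let the noise be independent, and assume (1). Suppose that, for the horizon $T$, one of the following holds.*

1. *For some $p\in[1,2)$, $\ \sup_{t\le T}\mathbb E|h(X_t)|^p<\infty$ and $\kappa(H)<2p$ a.s.*
2. *$X$ is stationary and $\kappa(H)<4$ a.s.*

*Then $\mathbb P^Y_T$ is equivalent to Wiener measure, the filtering equations hold on $[0,T)$, and $\rho$ is given by (9).*

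*For each $p\in[1,2)$, the conclusion can fail if $\kappa(H)=2p$ in case 1. In case 2, the constant $4$ cannot be increased.*

**Proof.** Condition 3 holds with $G=\Omega$ in case 1, and by Lemma 5 in case 2. Apply Proposition 12 and Corollary 13. The last two assertions are Proposition 11. ∎

**Theorem 15.** *Let $\mu$ be a probability measure on $[0,\infty)$ with finite mean. Consider the models of Section 2, in any observation dimension, in which $|h(X_t)|$ has law $\mu$ for every $t$.*

1. *The filtering equations hold on $[0,\infty)$ for all such models with independent noise if and only if*
$$\int\frac{z^2}{\log(e+z)}\,\mu(dz)<\infty .$$
2. *They hold on $[0,\infty)$ for all such models, with correlation allowed, if and only if*
$$\int z^2\,\mu(dz)<\infty .$$

*In either case, if the integral diverges, there is a model in which (2) fails on every interval $[0,T)$ and the signal is stationary Brownian motion on $\mathbb T^3$. Its observation has dimension one in case 1 and dimension two in case 2.*

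**Proof.** Necessity and the final assertion are Propositions 9 and 10.

Suppose that the integral in case 1 is finite, and fix $T$. Then $|H|^2/\log(e+|H|)$ is almost surely integrable on $[0,T]$. For $n\ge1$,
$$\frac{\|H^n\|_2^2}{n}=\int_0^T\frac{|H_s|^2}{\log(e+|H_s|)}\cdot\frac{\log(e+|H_s|)\,1_{\{|H_s|\le e^n\}}}{n}\,ds .$$
The second factor is at most $2$ and tends to $0$. Hence $\kappa(H)=0$ by dominated convergence, and Theorem 14 applies with $p=1$.

Sufficiency in case 2 is classical [5]. Jensen's inequality gives $\mathbb E\int_0^t|\pi_s(h)|^2ds<\infty$, so (b) and Proposition 2 apply. ∎

**Remark 16.** We close with three comments on scope.

1. The positive results reach beyond finite energy. Take $X_t=X_0+t$ on $\mathbb T$, with $X_0$ uniform and independent noise, and let $h(x)=(x\log(e/x))^{-1/2}$ on $(0,1]$. Every path has infinite energy on $[0,1]$, yet the integral in case 1 of Theorem 15 is finite.

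2. The Davis–Monroe signal has $\kappa(H)=\delta^2/2$ and bounded moments of every order $p<2$. Theorem 14 therefore recovers equivalence for all $\delta<\sqrt8$, the threshold known from [4, 15], and uses nothing else about the shape of that signal.

3. Our counterexamples necessarily violate the pathwise energy assumption of [3], by [9] and Proposition 2. The sensors are only Borel, and the correlation coefficient in Section 3.3 is bounded but discontinuous. We do not determine the thresholds for Brownian signals in dimensions one and two, or for scalar correlated observations.

## References

[1] N. Berestycki, An elementary approach to Gaussian multiplicative chaos, *Electron. Commun. Probab.* 22 (2017), no. 27.

[2] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[3] T. Cass, M. Clark and D. Crisan, The filtering equations revisited, arXiv:1407.6043 (2014).

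[4] B. Davis and I. Monroe, Randomly started signals with white noise, *Ann. Probab.* 12 (1984), 922–925.

[5] M. Fujisaki, G. Kallianpur and H. Kunita, Stochastic differential equations for the non linear filtering problem, *Osaka J. Math.* 9 (1972), 19–40.

[6] F. Germ and I. Gyöngy, On partially observed jump diffusions I. The filtering equations, arXiv:2205.08286 (2022).

[7] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

[8] J.-P. Kahane, Sur le chaos multiplicatif, *Ann. Sci. Math. Québec* 9 (1985), 105–150.

[9] T. Kailath and M. Zakai, Absolute continuity and Radon–Nikodym derivatives for certain measures relative to Wiener measure, *Ann. Math. Statist.* 42 (1971), 130–140.

[10] G. Kallianpur and C. Striebel, Estimation of stochastic systems: arbitrary system process with additive white noise observation errors, *Ann. Math. Statist.* 39 (1968), 785–801.

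[11] M. A. Kouritzin and H. Long, On extending classical filtering equations, *Statist. Probab. Lett.* 78 (2008), 3195–3202.

[12] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[13] A. Shamov, On Gaussian multiplicative chaos, *J. Funct. Anal.* 270 (2016), 3224–3261.

[14] J. Xiong, W. Xu and Y. Yang, Uniqueness and stability of nonlinear filtering equations with unbounded random coefficients, arXiv:2609.28985 (2026).

[15] P. A. Yaskov, On the Davis–Monroe problem, *Russian Math. Surveys* 77 (2022), 1155–1157; Spontaneously started signals with white noise, *Teor. Veroyatnost. i Primenen.* 69 (2024), 712–728.
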